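# Efficiency of Local Partial Likelihood for Nonparametric Proportional Hazards Models

Claude

*Autonomous unpublished manuscript*

In the model $\lambda(t|x)=\exp\{\psi(x)\}\lambda_0(t)$, a local polynomial partial likelihood fit estimates several derivatives of $\psi$, of which only the first is normally integrated. We ask how much information about linear contrasts of $\psi$ lies in the others. For a scalar covariate, a smooth model with finite follow-up, and suitable degrees and bandwidths, we find the infimum $V_m$ of the asymptotic variances obtained by integrating the first $m$ derivative estimates against smooth weights. It is the semiparametric bound $V$ with a conditional variance replaced by its Bhattacharyya bound of order $m$. In analytic models, $V_m$ decreases to $V$ for every smooth contrast if and only if the conditional laws of an uncensored failure time admit a complete sufficient statistic. This holds when censoring is independent of the covariate, and an estimator built from local fits alone is then efficient. For effects with positive derivative, growing strength and vanishing censoring, $V/V_m$ tends to $(6/\pi^2)\sum_{k\le m}k^{-2}$.

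KEY WORDS: Bhattacharyya bound; Complete sufficient statistic; Cox model; Local polynomial smoothing; Semiparametric efficiency.

## 1. INTRODUCTION

The nonparametric version of the model of Cox (1972) specifies the hazard of a survival time $T$, given a scalar covariate $X=x$, as

$$\lambda(t|x)=\exp\{\psi(x)\}\lambda_0(t),\tag{1}$$

with both factors unknown. Tibshirani and Hastie (1987) and Fan, Gijbels and King (1997) estimated $\psi$ from the partial likelihood of the subjects whose covariates lie near $x$. The intercept of the local polynomial cancels, so $\psi$ is recovered by integrating the estimated slope. Honda (2004) studied this integral pointwise, and Chen and Zhou (2007) avoided it by comparing two windows directly.

Chen, Guo, Sun and Wang (2010) proposed a global partial likelihood, which keeps the full risk sets, and obtained semiparametric efficiency for contrasts $\int\phi\psi$ with $\int\phi=0$. They argued that efficiency should require global information, and compared their method with the local ones by simulation. Later work on related models has followed the global route (Chen, Lin and Zhou, 2012; Lin, He and Huang, 2016). To our knowledge, the loss of the local method for such contrasts has not been calculated.

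A local fit of degree $p$ returns $p$ derivative estimates, and the usual integral uses one. Is the missing information in the others? In unrestricted nonparametric regression nothing could be gained, because all regular asymptotically linear estimators of a functional share one influence function (Newey, 1994). Model (1), however, restricts the law of the data, so different estimators can have different variances (Chen and Santos, 2018).

We answer the question for smooth models with finite follow-up. The higher derivatives do carry information, and the amount does not depend on the kernel. The usual estimator corresponds to the Cramér–Rao bound in an auxiliary family, namely the laws of an uncensored failure time indexed by $x$. Using $m$ derivatives corresponds to the $m$-th bound of Bhattacharyya (1946) in that family. If censoring is independent of $X$, no finite $m$ is efficient outside a degenerate case. Yet full efficiency is reached as $m\to\infty$, unless $\psi$ is nonconstant and all its derivatives vanish at some interior point. For analytic models with covariate-dependent censoring we also give a necessary and sufficient condition.

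Several tools are classical. Averaging kernel derivative estimates to obtain the root-$n$ rate is familiar from Powell, Stock and Stoker (1989), and approaching a bound with growing sets of moment conditions from Chamberlain (1987). Blight and Rao (1974) studied the convergence of Bhattacharyya bounds, and Waterman and Lindsay (1996) used Bhattacharyya scores to approximate conditional scores. Our completeness argument uses ideas of Lehmann and Scheffé (1950) and Bahadur (1957).

Section 2 defines the estimators and Section 3 gives their asymptotic theory. Section 4 contains explicit efficiency calculations, and Section 5 a short discussion. The proofs are in the Appendix.

## 2. LOCAL PARTIAL LIKELIHOOD AND ITS INTEGRALS

Let $X$ have density $f$ on $[0,1]$, and let the censoring time $C$ be independent of $T$ given $X$. We observe $n$ independent copies of $(\tilde T,\delta,X)$, where $\tilde T=\min(T,C)$ and $\delta=I(T\le C)$. Put $N_i(t)=\delta_iI(\tilde T_i\le t)$ and $Y_i(t)=I(\tilde T_i\ge t)$. For a kernel $K$ and bandwidth $h$, write $K_h(y)=K(y/h)/h$ and $K_i=K_h(X_i-x)$.

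The method of Fan, Gijbels and King (1997) maximizes

$$\sum_{i=1}^n\delta_iK_i\Big[\Pi(X_i)-\log\sum_{j=1}^nK_jY_j(\tilde T_i)\exp\{\Pi(X_j)\}\Big]\tag{2}$$

over polynomials $\Pi$ of degree at most $p$ with $\Pi(x)=0$. Let $\hat\psi_k(x)$ be the $k$-th derivative at $x$ of the maximizer, or zero if there is no unique maximizer.

Let $\mathcal D$ be the set of infinitely differentiable $\phi$ on $[0,1]$ with $\int\phi=0$. For $\phi\in\mathcal D$, put $\Phi(x)=\int_0^x\phi$. The target and its usual local estimator are

$$\mu=\int_0^1\phi\psi\,dx,\qquad \hat\mu_0=\int_0^1\phi(x)\int_0^x\hat\psi_1(y)\,dy\,dx=-\int_0^1\Phi\hat\psi_1\,dx.$$

The estimate $\hat\psi_{k+1}$ is not the derivative of $\hat\psi_k$. For $a\in C_c^\infty(0,1)$, the discrepancy

$$Z_k(a)=\int_0^1(a'\hat\psi_k+a\hat\psi_{k+1})\,dx$$

estimates zero and can serve as a control variate. Given $m\le p$ and $a=(a_1,\dots,a_{m-1})$ with entries in $C_c^\infty(0,1)$, define

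$$\hat\mu_a=\hat\mu_0-\sum_{k=1}^{m-1}Z_k(a_k)=-\sum_{k=1}^m\int_0^1w_k\hat\psi_k\,dx,\qquad w_k=a_{k-1}+a_k',\tag{3}$$

where $a_0=\Phi$ and $a_m=0$.

**Remark 1.** Formula (3) covers every system of weights that differs from $(\Phi,0,\dots,0)$ by functions in $C_c^\infty(0,1)$ and satisfies $-\sum_k\int w_k\psi^{(k)}=\mu$ for all smooth $\psi$. To see this, solve for $a_{m-1},\dots,a_0$ in turn. The identity then forces $a_0=\Phi$.

## 3. ASYMPTOTIC THEORY

Conditions (C1)–(C3) of the Appendix are assumed throughout. They require a symmetric kernel, follow-up ending at a finite time $\tau$, and infinite differentiability in $x$. Condition (C4), analyticity in $x$, is used only where stated. The estimators depend on the times only through their order, so we measure time by the cumulative baseline hazard and take $\lambda_0\equiv1$.

Let $\theta=e^\psi$ and $P(t|x)=P(\tilde T\ge t|X=x)$, and set

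$$q(x,t)=f(x)\theta(x)P(t|x),\qquad D(x)=\int_0^\tau q(x,t)\,dt,\qquad r(t|x)=\frac{q(x,t)}{D(x)}.$$

Thus $r(\cdot|x)$ is the density of $\tilde T$ given $X=x$ and $\delta=1$. We regard $\mathcal R=\{r(\cdot|x):0\le x\le1\}$ as a parametric family with parameter $x$, and write $E_x$ and $\mathrm{var}_x$ for its moments. With $r_k=\partial_x^kr$, its Bhattacharyya matrix is

$$B(x)=\Big(\int_0^\tau\frac{r_kr_l}{r}\,dt\Big)_{1\le k,l\le m}.$$

Let $\langle F,H\rangle=\iint FHq\,dx\,dt$, with norm $\|\cdot\|$. Put $M_i(t)=N_i(t)-\theta(X_i)\int_0^tY_i$ and

$$\mathbb M_n(H)=n^{-1/2}\sum_{i=1}^n\int_0^\tau H(X_i,t)\,dM_i(t).$$

This sum has variance $\|H\|^2$ and is asymptotically normal.

For a function $g(x)$, let $\bar g(t)=\int gq\,dx/\int q\,dx$. Given $\phi$, let $g$ solve

$$D(x)\{g(x)-E_x\bar g\}=\phi(x).\tag{4}$$

The semiparametric variance bound for $\mu$ is $V=\|H^*\|^2$, where $H^*(x,t)=g(x)-\bar g(t)$; see Chen et al. (2010, proof of Theorem 3). Finally, put $V^\circ=\int\phi^2/D$.

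**Theorem 1.** *Suppose that one of the following holds:*

*(B1) $m=1$, $p\ge1$, $nh^3\to\infty$ and $nh^4\to0$;*

*(B2) $m\ge1$, $p\ge2m+1$, $nh^{2m+2}/(\log n)^2\to\infty$ and $nh^{2(p+1-m)}\to0$.*

*Then $\sqrt n(\hat\mu_a-\mu)=\mathbb M_n(H_a)+o_p(1)$, where*

$$H_a=\frac1q\,\partial_x\Big(\Phi r+\sum_{k=1}^{m-1}a_kr_k\Big),\qquad \|H_a\|^2=V^\circ+\int_0^1\frac{w^\top Bw}{D}\,dx.\tag{5}$$

Define $V_m=\inf_a\|H_a\|^2$ and $V_\infty=\lim_mV_m$. In particular, the integrated local linear estimator has asymptotic variance

$$V_1=\int_0^1\frac{\phi^2+\Phi^2B_{11}}{D}\,dx,\tag{6}$$

where $B_{11}$ is the Fisher information of $\mathcal R$.

The $m$-th Bhattacharyya lower bound for the variance of an unbiased estimator of $\eta(x)$ in $\mathcal R$ is

$$\mathcal B_m(\eta;x)=\sup_{c\in\mathbb R^m}\Big\{2\sum_{k=1}^mc_k\eta^{(k)}(x)-c^\top B(x)c\Big\}.$$

For $m=1$ this is the Cramér–Rao bound. The next result shows that the local loss arises entirely from the slack in these inequalities.

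**Theorem 2.** *We have $V_1\ge V_2\ge\cdots\ge V\ge V^\circ$, and*

$$V_m=V^\circ+\sup_\eta\int_0^1\{2\phi\,\eta-D\,\mathcal B_m(\eta;x)\}\,dx,\tag{7}$$

$$V=V^\circ+\sup_b\int_0^1\{2\phi\,E_xb-D\,\mathrm{var}_xb\}\,dx.\tag{8}$$

*Here $\eta$ ranges over functions with $m$ square integrable weak derivatives, and $b$ over $L^2[0,\tau]$.*

We next determine when the loss disappears in the limit. Completeness is understood with respect to square integrable functions.

**Theorem 3.** *Assume (C4). The censoring may depend on $X$.*

*(i) For a given $\phi\in\mathcal D$, $V_\infty=V$ if and only if $\bar g$ is a uniformly minimum variance unbiased (UMVU) estimator of its mean in the family $\mathcal R$.*

*(ii) $V_\infty=V$ for every $\phi\in\mathcal D$ if and only if $\mathcal R$ admits a complete sufficient statistic.*

When $C$ is independent of $X$, $\mathcal R$ is an exponential family with natural parameter $-\theta(x)$, and analyticity is not needed. For $\varrho>1$, let $\mathcal E_\varrho$ be the interior of the complex ellipse with foci $0,\tau$ whose semi-axes sum to $\varrho\tau/2$.

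**Theorem 4.** *Assume that $C$ is independent of $X$.*

*(i) If $\Phi\psi'\equiv0$, then $V_1=V$. Otherwise $V_m>V$ for every finite $m$.*

*(ii) Let $\psi$ be nonconstant. Then $V_\infty=V$ for every $\phi\in\mathcal D$ if and only if there is no point of $(0,1)$ at which all derivatives of $\psi$ vanish. In that case $V/V_m\to1$ uniformly over $\phi\ne0$.*

*(iii) If $\psi'$ has no zero in $[0,1]$, then*

$$\limsup_{m\to\infty}(V_m-V)^{1/m}=\varrho^{-2},$$

*where $\varrho\le\infty$ is the largest value for which $\bar g$ extends analytically to $\mathcal E_\varrho$. Moreover, $\varrho\ge c+(1+c^2)^{1/2}$ with $c=2\pi/\{\tau(\max\theta-\min\theta)\}$.*

The optimal weights depend on the model, but they too can be learned from local fits.

**Theorem 5.** *For each $\phi\in\mathcal D$ there is a sequence of estimators that is asymptotically linear with variance $V_\infty$ at every model satisfying (C2)–(C4). It uses only fits of (2), to the sample and to subsamples, with bandwidths tending to zero. In particular, it is semiparametrically efficient at every such model in which $C$ is independent of $X$.*

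**Remark 2.** Every risk set used by this estimator consists of subjects whose covariates lie in a single shrinking window. Under the last assumption of Theorem 5, global risk sets are therefore unnecessary for efficiency.

## 4. EFFICIENCY CALCULATIONS

For strong monotone effects the relative efficiency has a limit that is free of the design, the contrast and the shape of the effect.

**Theorem 6.** *Fix $f$, a nonzero $\phi\in\mathcal D$, and a smooth $\psi_0$ with $\psi_0'>0$ on $[0,1]$. Let $\psi=\beta\psi_0$ and $C\equiv\tau_\beta$, where $\tau_\beta\min\theta\to\infty$ as $\beta\to\infty$. Then, for each $m$,*

$$\lim_{\beta\to\infty}\frac V{V_m}=\frac6{\pi^2}\sum_{k=1}^m\frac1{k^2}.\tag{9}$$

In this limit the $k$-th derivative adds the fraction $6/(\pi k)^2$ of the information.

Table 1. The limiting efficiency (9).

| $m$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
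| Efficiency | 0.608 | 0.760 | 0.827 | 0.865 | 0.890 | 0.942 |

**Example 1:** *A moderate linear effect.* Let $f\equiv1$, $\psi(x)=2x-1$ and $C\equiv\tau=1$, which gives about 37% censoring. Theorem 4(iii) yields $\varrho>5.5$. Hence $V_m-V=O(30^{-m})$ for each $\phi\in\mathcal D$.

**Example 2:** *A U-shaped effect.* Let $f\equiv1$, $\psi(x)=\beta(x-1/2)^2$, $\phi(x)=x-1/2$ and $C\equiv\tau$. By symmetry, $g=\phi/D$ solves (4) with $\bar g=0$. As $\tau\to\infty$, we have $V\to1/12$, and (6) gives $V_1\to1/12+\beta^2/840$. The efficiency of the usual estimator tends to $70/(70+\beta^2)$, which can be arbitrarily small. Nevertheless $V_\infty=V$ for all $\beta$ and $\tau$.

**Example 3:** *Covariate-dependent censoring.* Let $f\equiv1$, $\psi\equiv0$, $\tau=1$ and $P(C\ge t|X=x)=1-xt/2$ for $t\le1$. The time itself is minimal sufficient for $\mathcal R$. It is not complete, since every function orthogonal to $e^{-t}$ and $te^{-t}$ has mean zero for all $x$. By Theorem 3, $V_\infty>V$ for some $\phi$, although the covariate has no effect.

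## 5. CONCLUDING REMARKS

With covariate-independent censoring and an analytic model, the loss of the local method comes from discarding the higher coefficients of the fit. Two obstacles can make part of the loss permanent within the class (3). One is incompleteness of $\mathcal R$ caused by censoring. The other is a flat point of $\psi$, as occurs when the risk is constant over a middle range of the covariate.

These are first-order results. High derivatives are noisy, and we make no claim that the estimator of Theorem 5 competes with the global method in samples of moderate size. Nor do we claim that the degree $2m+1$ in (B2) is minimal. The quantity $V_m$ is a bound for the class (3), not for every statistic computable from (2). The finite sample choice of $m$ and the extension to several covariates remain open.

## APPENDIX: PROOFS

### A.1. Regularity conditions and lemmas

(C1) $K$ is a symmetric density of bounded variation with support in $[-1,1]$.

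(C2) $C\le\tau$ with $0<\tau<\infty$, and $\inf_xP(\tau|x)>0$.

(C3) $f>0$ on $[0,1]$. The functions $f$, $\psi$ and $P(t|\cdot)$ are infinitely differentiable on $[0,1]$, and each derivative is bounded uniformly in $t$.

(C4) For some $A$ and all $k\ge0$, the $k$-th derivatives in (C3) are bounded by $A^{k+1}k!$.

The function $q$ is bounded above and away from zero, so $\|\cdot\|$ is equivalent to the Lebesgue norm. It follows that $\|g-\bar g\|^2$ is coercive on $L^2[0,1]$ modulo constants. Hence (4) has a solution, unique modulo constants, and $\phi\mapsto g$ is bounded in $L^2$. By (4), $g$ is smooth. Conversely, every smooth $g$ arises from some $\phi\in\mathcal D$.

Let $z(u)=(u,\dots,u^p)^\top$, $z_i=z((X_i-x)/h)$ and $\epsilon_n=\{\log n/(nh)\}^{1/2}$. Suppressing $x$, and with $0/0=0$, define

$$S_j(t)=\frac1n\sum_iK_i\theta(X_i)Y_i(t)z_i^{\otimes j},\qquad \hat e=\frac{S_1}{S_0},\qquad \hat v=\frac{S_2}{S_0}-\hat e^{\otimes2}.$$

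Let $s_j=ES_j$, and let $e,v$ be the same functions of the $s_j$. Put $\bar N=n^{-1}\sum K_iN_i$, $\bar M=n^{-1}\sum K_iM_i$, and

$$\Sigma=\int vs_0\,dt,\qquad \hat\Sigma=\int\hat v\,d\bar N,\qquad \xi=\Sigma^{-1}\frac1n\sum_iK_i\int(z_i-e)\,dM_i,$$

$$R=\int(\hat e-e)\,d\bar M,\qquad \tilde R=\int(\hat v-v)\,d\bar M.$$

For $h\le1/2$, at least half of each window lies in $[0,1]$. Thus $s_0$ and the eigenvalues of $\Sigma$ are bounded away from zero. Let $\hat d$ have entries $\hat d_k=h^k\{\hat\psi_k(x)-\psi^{(k)}(x)\}/k!$.

**Lemma 1.** *Under (B1) or (B2), uniformly in $x\in[0,1]$, we have $\hat d=O_p(\epsilon_n)$ and*

$$\hat d=\xi-\Sigma^{-1}R+O_p(\epsilon_n^2+h^{p+1}),\qquad E|R|^2+E|\tilde R|^2=O\{(nh)^{-2}\}.$$

*Proof.* The averages $S_j(t)$ and $n^{-1}\sum K_iz_i^{\otimes j}N_i(t)$ differ from their means by $O_p(\epsilon_n)$, uniformly in $(x,t)$. This is the standard maximal inequality for kernel averages over classes of VC type (Einmahl and Mason, 2005). The functions $e$ and $v$ have uniformly bounded variation in $t$. Integration by parts therefore gives $\hat\Sigma-\Sigma=O_p(\epsilon_n)$ and

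$$\frac1n\sum_iK_i\int(z_i-\hat e)\,dN_i=\Sigma\xi-R=O_p(\epsilon_n).$$

Let $\omega_j=O(h^{p+1})$ be the remainder at $X_j$ of the Taylor polynomial of degree $p$ of $\psi$ about $x$. In the coordinates $d$, the normalized score of (2) is

$$U(d)=\frac1n\sum_iK_i\int(z_i-\hat e_d)\,dN_i,$$

where $\hat e_d(t)$ is the mean of the $z_j$ under weights $K_j\theta(X_j)Y_j(t)\exp(d^\top z_j-\omega_j)$. The $z_j$ with positive weight are bounded, so for $|d|\le1$,

$$U(d)=\Sigma\xi-R-\hat\Sigma d+O_p(|d|^2+h^{p+1}).$$

Since $h^{p+1}=O(\epsilon_n)$, concavity gives, with probability tending to one, a unique maximizer $\hat d=O_p(\epsilon_n)$ at all $x$. The expansion follows.

By the martingale isometry, $E|R|^2\le c(nh)^{-1}E\int|\hat e-e|^2S_0\,dt$, and similarly for $\tilde R$. Considering $S_0\ge s_0/2$ and $S_0<s_0/2$ separately shows that

$$(|\hat e-e|^2+|\hat v-v|^2)S_0\le c\sum_{j=0}^2|S_j-s_j|^2.$$

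The right side has mean $O\{(nh)^{-1}\}$. ∎

**Lemma 2.** *Let $1\le k\le p$ and $w\in C_c^\infty(0,1)$. If $k=1$, $w$ may be any smooth function on $[0,1]$ vanishing at both ends. As $h\to0$, the function*

$$G_h(y,t)=\frac{k!}{h^k}\int_0^1w(x)K_h(y-x)\Big[\Sigma(x)^{-1}\Big\{z\Big(\frac{y-x}h\Big)-e(x,t)\Big\}\Big]_k\,dx$$

*converges in norm to $G=\{(-1)^kw^{(k)}r-wr_k\}/q$.*

*Proof.* First let $w$ have compact support, and let $F(y,t)$ be smooth. For each $x$, minimize

$$\iint K_h(y-x)\{F(y,t)-\Pi(y)-b(t)\}^2q(y,t)\,dy\,dt$$

over functions $b$ and polynomials $\Pi$ of degree at most $p$. Denote the solution by $(\Pi_x,b_x)$, normalized by $\Pi_x(x)=0$. Eliminating $b$ from the normal equations gives

$$\langle G_h,F\rangle=\int w(x)\Pi_x^{(k)}(x)\,dx.$$

On the window, $F(y,t)-F(x,t)=O(h)$. Hence $\Pi_x=O(h)$ there, and $b_x(t)=F(x,t)+O(h)$ uniformly in $t$.

With $b_x$ held fixed, $\Pi_x$ is the least squares polynomial, for the weight $K_h(y-x)D(y)$, of the function

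$$y\mapsto\int\{F(y,t)-b_x(t)\}r(t|y)\,dt.$$

Each derivative of this function is bounded uniformly in $h$. Since least squares reproduces polynomials, $\Pi_x^{(k)}(x)$ differs from its $k$-th derivative at $x$ by $O(h^{p+1-k})$. Therefore

$$\Pi_x^{(k)}(x)=\frac{d^k}{dx^k}\int Fr\,dt-\int Fr_k\,dt+O(h).$$

Integration by parts yields $\langle G_h,F\rangle\to\langle G,F\rangle$.

After the substitution $x=y-hu$, the function $h^kG_h(y,t)$ is smooth in $h$ at $h=0$, with derivatives bounded uniformly in $(y,t)$. Thus $G_h=\sum_{j=0}^kh^{-j}A_j+O(h)$ for bounded functions $A_j$ free of $h$. Convergence against every smooth $F$ forces $A_0=G$ and $A_j=0$ for $j\ge1$, almost everywhere. So $G_h-G=O(h)$.

In the remaining case $k=1$, the same Taylor expansion applies for $y\in[2h,1-2h]$, and its coefficients depend only on $w$ near $y$. Hence $G_h-G=O(h)$ there. For other $y$, $w=O(h)$ on the window, so $G_h=O(1)$. Thus $\|G_h-G\|^2=O(h)$. ∎

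Let $H_0=q^{-1}\partial_x(\Phi r)$. For $m\le\infty$, let $\mathcal N_m$ be the closed span of the functions $q^{-1}\partial_x(ar_k)$ with $a\in C_c^\infty(0,1)$ and $1\le k<m$.

**Lemma 3.** *On an open interval $I\subset(0,1)$, suppose that $r(\cdot|x)=\tilde r(\cdot|\sigma(x))$, where $\sigma$ is smooth, $\sigma'$ has no zero, and $\tilde r$ is real analytic in its parameter as a map into $L^2[0,\tau]$. Let $\mathcal S_I$ be the closed span of $\{r_1(\cdot|x):x\in I\}$. Then $\gamma(x)b(t)/q\in\mathcal N_\infty$ whenever $b\in\mathcal S_I$, $\gamma\in L^2$ vanishes off $I$, and $\int\gamma=0$.*

*Proof.* By the chain rule, $\tilde r_k=\partial_\sigma^k\tilde r$ is a combination of $r_1,\dots,r_k$ with smooth coefficients on $I$. Let $I'$ be a sufficiently small neighborhood of a point of $I$, and take $a\in C_c^\infty(I')$ and $y\in I'$. The series

$$a(x)\sum_{k\ge0}\frac{\{\sigma(y)-\sigma(x)\}^k}{k!}\,\tilde r_{k+1}(\cdot|\sigma(x))=a(x)\tilde r_1(\cdot|\sigma(y))$$

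converges uniformly, together with its $x$-derivative. Hence $a'(x)r_1(t|y)/q\in\mathcal N_\infty$. By the identity theorem, the $r_1(\cdot|y)$ with $y\in I'$ span a dense subspace of $\mathcal S_I$. A partition of unity gives $a'b/q\in\mathcal N_\infty$ for all $a\in C_c^\infty(I)$ and $b\in\mathcal S_I$. The functions $a'$ are dense among the stated $\gamma$. ∎

If $C$ is independent of $X$, then $r(t|x)\propto e^{-\theta(x)t}P(C\ge t)$. Consequently,

$$r_k/r=\{-\theta'(x)\}^kt^k+\text{a polynomial in }t\text{ of degree less than }k.\tag{A.1}$$

**Lemma 4.** *Let $C$ be independent of $X$, and let $\psi'$ have no zero in $[0,1]$. Let $j(x,t)$ be a polynomial in $t$ of degree less than $m$, with smooth coefficients that vanish at $x=0,1$. If $E_xj(x,\cdot)=\Phi(x)$, then $q^{-1}\partial_x(rj)\in H_0+\mathcal N_m$.*

*Proof.* By (A.1), $rj=a_0r+\sum_{k=1}^{m-1}a_kr_k$ with smooth $a_k$ vanishing at both ends. Integrating in $t$ gives $a_0=\Phi$. Each other $a_k$ is a limit of functions in $C_c^\infty(0,1)$ in the first Sobolev norm. ∎

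### A.2. Proof of Theorem 1

For the function $G_h$ of Lemma 2 with $w=w_k$,

$$\sqrt n\,k!\,h^{-k}\int w_k\xi_k\,dx=\mathbb M_n(G_h)=\mathbb M_n(G)+o_p(1).$$

By (3), $-\sum_k(-1)^kw_k^{(k)}=\phi$. The limits $-G$ therefore sum to $(\phi r+\sum_kw_kr_k)/q=H_a$. The variance formula follows from $\int r_k\,dt=0$.

It remains to justify replacing $\hat d$ by $\xi$. Under (B2), Lemma 1 bounds the resulting error in $\hat\mu_a$ by $O_p\{h^{-m}(\epsilon_n^2+h^{p+1})\}=o_p(n^{-1/2})$.

Under (B1), we must show that

$$\int\Phi(\hat d_1-\xi_1)\,dx=o_p(hn^{-1/2}).\tag{A.2}$$

Within $h$ of the boundary, $\Phi=O(h)$. By Lemma 1 this region contributes $O_p\{h^2(\epsilon_n^2+h^2)\}$, which is negligible. From now on $x\in[h,1-h]$.

*Step 1. A second-order expansion.* Let $\kappa$ be the third central moment tensor of $z(u)$ when $u$ has density $K$. The weighted moments of the $z_j$ differ from those under $K$ by $O_p(h+\epsilon_n)$, and $\bar N(\tau)=D+O_p(h+\epsilon_n)$.

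The term of $U$ linear in the $\omega_j$ is the integral, against $d\bar N$, of the weighted covariance of $z_j$ and $\omega_j$. It is $O_p(h^3)$ if $p\ge2$. If $p=1$, then $\omega_j=h^2\psi''(x)z_j^2/2+O(h^3)$, and symmetry of $K$ makes it $O_p\{h^2(h+\epsilon_n)\}$. Hence

$$0=\Sigma\xi-R-\hat\Sigma\hat d-\tfrac12D\kappa[\hat d,\hat d]+O_p(h^3+\epsilon_n^3).$$

Writing $d\bar N=S_0\,dt+d\bar M$ gives $\hat\Sigma=\Sigma+\Delta+\tilde R+O_p(\epsilon_n^2)$, where

$$\Delta=\frac1n\sum_iK_i\Big\{\int(z_i-e)^{\otimes2}\theta(X_i)Y_i\,dt+\int v\,dM_i\Big\}-\Sigma.$$

Both $\xi$ and $\Delta$ are centered, with second moments $O\{(nh)^{-1}\}$. Substituting Lemma 1, we obtain

$$\hat d-\xi=-\Sigma^{-1}R-Q+O_p(h^3+\epsilon_n^3),\qquad Q=\Sigma^{-1}\{\Delta\xi+\tfrac12D\kappa[\xi,\xi]\},$$

with the remainder measured in $L^1(dx)$. Under (B1) this remainder is $o_p(hn^{-1/2})$.

*Step 2. The term $R$.* If $|x-y|>2h$, then $R(x)$ and $R(y)$ are integrals against disjoint sets of the orthogonal martingales $M_i$, and so are uncorrelated. By Lemma 1, $\int\Phi\Sigma^{-1}R\,dx$ has second moment $O(n^{-2}h^{-1})=o(h^2/n)$.

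*Step 3. The term $Q$.* This is a bounded quadratic form in an average of independent centered vectors, each of norm at most $c(1+K_i)$. Thus

$$\int\Phi Q_1\,dx=n^{-2}\sum_{i,j}k_{ij},\qquad |k_{ij}|\le c\{1+h^{-1}I(|X_i-X_j|\le2h)\},$$

where the terms with $i\ne j$ form a degenerate $U$-statistic. The variance is $O(n^{-2}h^{-1}+n^{-3}h^{-2})=o(h^2/n)$.

The mean $nhEQ(x)$ is an integral, over $u$ and the time variables, of products of $e$, $v$, $\Sigma^{-1}$ and the values of $f,\theta,P(t|\cdot)$ at $x+hu$, with coefficients free of $h$. All these factors are Lipschitz in $h$. Hence $nhEQ(x)=c_0(x)+O(h)$, where $c_0(x)$ is computed with $f,\theta,P(t|\cdot)$ frozen at $x$.

In that computation, the reflection $u\mapsto-u$ multiplies $z$ by $J=\mathrm{diag}\{(-1)^k\}$ and preserves the measure. The tensors $e,v,\Sigma,\kappa$ are invariant under $J$. Therefore $c_0=Jc_0$, and the first entry of $c_0$ is zero. Thus $EQ_1=O(n^{-1})=o(hn^{-1/2})$, which proves (A.2). ∎

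All bounds in this proof and in Lemmas 1 and 2 are uniform over models with common positive lower bounds on $\tau$, $f$ and $P(\tau|\cdot)$ and common bounds in (C3).

### A.3. Proof of Theorem 2

Both $H=H_a$ and $H=H^*$ satisfy $\int qH\,dt=\phi$ and $\int qH\,dx=0$. Hence

$$\langle H,\alpha(x)-b(t)\rangle=\int\phi\alpha\,dx\qquad\text{for all }\alpha,b\in L^2.\tag{A.3}$$

Since $H^*$ has the form $\alpha-b$, it is orthogonal to $H_a-H^*$. Therefore, for $m\le\infty$,

$$V_m-V=\mathrm{dist}^2(H_0-H^*,\mathcal N_m),\qquad H_0-H^*=\Phi r_1/q+\bar g-E_x\bar g,\tag{A.4}$$

where the second identity uses (4). This gives $V_1\ge V_2\ge\cdots\ge V$.

By (A.3), $V=\sup_{\alpha,b}\{2\int\phi\alpha-\|\alpha-b\|^2\}$. Also,

$$\|\alpha-b\|^2=\int D\{(\alpha-E_xb)^2+\mathrm{var}_xb\}\,dx.$$

Maximizing over $\alpha$ proves (8), and taking $b=0$ gives $V\ge V^\circ$.

For (7), take $c=-w/D$ in the definition of $\mathcal B_m$. Since $-\sum_k\int w_k\eta^{(k)}=\int\phi\eta$,

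$$\int w^\top Bw/D\ge\int(2\phi\eta-D\mathcal B_m).$$

So $V_m$ is at least the right side of (7).

Conversely, let $F$ be the projection of $\Phi r_1/q$ onto $\mathcal N_m^\perp$, so that $V_m-V^\circ=\|F\|^2$. Put $\eta_k=-\int Fr_k\,dt$. Orthogonality to $\mathcal N_m$ says that

$$\eta_k'=\eta_{k+1}\quad\text{weakly, for }1\le k<m.\tag{A.5}$$

Let $\eta$ be a primitive of $\eta_1$. Then $\eta^{(k)}=\eta_k$ and $\int\phi\eta=\langle F,\Phi r_1/q\rangle=\|F\|^2$. With $S=\sum_kc_kr_k/r$,

$$2\sum_kc_k\eta_k-c^\top Bc=E_x(-2FS-S^2)\le E_xF^2.$$

Thus $\int D\mathcal B_m\le\|F\|^2$, and this $\eta$ gives equality in (7). ∎

### A.4. Proof of Theorem 3

(i) Apply Lemma 3 with $I=(0,1)$ and $\sigma(x)=x$, and write $\mathcal S=\mathcal S_I$. Every $r_k(\cdot|x)$ with $k\ge1$ belongs to $\mathcal S$. It follows that $F\in\mathcal N_\infty$ exactly when $\int qF\,dx=0$ and $(qF)(x,\cdot)\in\mathcal S$ for almost every $x$.

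The function $H_0-H^*$ satisfies the first requirement. By (A.4), $V_\infty=V$ is therefore equivalent to $r(\cdot|x)(\bar g-E_x\bar g)\in\mathcal S$ for almost every $x$, and hence by continuity for every $x$.

The orthogonal complement of $\mathcal S$ in $L^2[0,\tau]$ consists of the functions $\nu$ with $E_x\nu$ constant. So the condition says that $\bar g$ is uncorrelated, at every $x$, with every square integrable unbiased estimator of zero. This is the Lehmann–Scheffé characterization of UMVU estimators.

(ii) The statistic $\bar g$ is a function of the likelihood ratios of $\mathcal R$, and hence of any sufficient statistic. If that statistic is complete, $\bar g$ is UMVU.

Conversely, suppose that $\bar g$ is UMVU for every smooth $g$. Let $\mathcal G$ be the $\sigma$-field generated by these functions. Letting $g$ approach a point mass shows that each ratio $q(x,\cdot)/\int q(y,\cdot)\,dy$ is $\mathcal G$-measurable. Thus $\mathcal G$ is sufficient.

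If $\nu$ is an unbiased estimator of zero, so is $\bar g\nu$, because $\bar g$ is bounded and UMVU. By induction, $\nu$ is orthogonal under each $r(\cdot|x)$ to all polynomials in the functions $\bar g$. These polynomials are dense in $L^2(\mathcal G)$. A $\mathcal G$-measurable $\nu$ therefore vanishes, and $\mathcal G$ is complete. ∎

### A.5. Proof of Theorem 4

Under the present assumption,

$$\bar g(t)=\int gf\theta e^{-\theta t}dx\Big/\int f\theta e^{-\theta t}dx.\tag{A.6}$$

By (A.1), every element of $H_0+\mathcal N_m$ is, for almost every $x$, a polynomial in $t$ of degree at most $m$. Let $d_m$ be the $L^2[0,\tau]$ distance of $\bar g$ from such polynomials. Then (A.4) gives

$$V_m-V\ge(\inf q)\,d_m^2.\tag{A.7}$$

(i) If $\Phi\psi'\equiv0$, then $V_1=V^\circ$ by (6), so $V_1=V$.

Conversely, suppose $V_m=V$. By (A.7), $\bar g$ is a polynomial on $[0,\tau]$. Formula (A.6) extends it to a bounded analytic function on $\mathbb R$, so it is constant. Then $H^*=\phi/D$ and $V_m=V=V^\circ$. Rescaling $\eta$ in (7) now shows that $\int\phi\eta=0$ whenever $\int D\mathcal B_m<\infty$.

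By (A.1), $B$ is positive definite where $\psi'\ne0$. So $\int\Phi\eta'=0$ for every smooth $\eta'$ with compact support in $\{\psi'\ne0\}$. Hence $\Phi\psi'\equiv0$.

(ii) *Step 1. Sufficiency.* Suppose there is no flat point. The zeros of $\psi'$ in $(0,1)$ are then isolated, and they cut $(0,1)$ into a locally finite family of intervals $I$. On each, Lemma 3 applies with $\sigma=\theta$. By uniqueness of Laplace transforms, $\mathcal S_I$ consists of all functions with integral zero.

Take $F\perp\mathcal N_\infty$. Lemma 3 shows that $F(x,t)=\alpha_I(x)-b_I(t)$ on each $I$. The function $\eta_1=-\int Fr_1\,dt$ is smooth on $(0,1)$ by (A.5), and it equals $(d/dx)E_xb_I$ on $I$.

Let $I$ and $I'$ meet at $x_0$. Smoothness of $\eta_1$ implies that all derivatives of $x\mapsto E_x(b_I-b_{I'})$ vanish at $x_0$. This map is an analytic function of $\theta(x)$, and $\theta-\theta(x_0)$ has a zero of finite order at $x_0$. The analytic function is therefore constant, and so is $b_I-b_{I'}$.

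Thus $F=\alpha(x)-b(t)$ on the whole rectangle, and $F\perp H_0-H^*$ by (A.3). Hence $H_0-H^*\in\mathcal N_\infty$ and $V_\infty=V$.

*Step 2. Uniformity.* The map $\phi\mapsto H_0-H^*$ in (A.4) is compact in $L^2$, because $\phi\mapsto\Phi$ and $g\mapsto\bar g$ have bounded kernels. The projections onto $\mathcal N_m$ converge to the identity uniformly on compact subsets of $\mathcal N_\infty$. So $(V_m-V)/\int\phi^2\to0$ uniformly in $\phi$, while $V\ge V^\circ\ge\int\phi^2/\max D$.

*Step 3. Necessity.* Let all derivatives of $\psi$ vanish at $x_0\in(0,1)$. Then $r_k(\cdot|x_0)=0$ for $k\ge1$, so $\int_0^{x_0}qF\,dx=0$ for every $F\in\mathcal N_\infty$. If $V_\infty=V$ for all $\phi$, it follows that

$$\int_0^{x_0}q(g-\bar g)\,dx=\Phi(x_0)\,r(\cdot|x_0)$$

for every smooth $g$. Let $g$ approach a point mass at $y<x_0$. Then

$$q(y,t)\int_{x_0}^1q\,dx\Big/\int_0^1q\,dx$$

is a multiple of $r(t|x_0)$. Hence $r(\cdot|y)$, and with it $\psi(y)$, does not depend on $y<x_0$. The same argument applies to $y>x_0$, so $\psi$ is constant.

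(iii) We use two classical facts (Davis, 1963). First, $\limsup d_m^{1/m}=1/\varrho$. Second, a function analytic and bounded by one in $\mathcal E_{\varrho'}$ differs on $[0,\tau]$ from its Chebyshev sum of degree $m-1$ by $O(\varrho'^{-m})$. The first fact and (A.7) give the lower bound.

For the upper bound, write $H^*=q^{-1}\partial_x(rj^*)$, where

$$j^*(x,t)=\frac{D(x)}{f(x)\theta(x)}\int_0^xf(y)\theta(y)e^{\{\theta(x)-\theta(y)\}t}\{g(y)-\bar g(t)\}\,dy.$$

This function vanishes at $x=0,1$ and satisfies $E_xj^*=\Phi$. For $1<\varrho'<\varrho$, both $j^*$ and $\partial_xj^*$ are analytic and uniformly bounded for $t\in\mathcal E_{\varrho'}$.

Let $\tilde j$ be the Chebyshev sum of $j^*$ of degree $m-1$ in $t$, and put $j=\tilde j+E_x(j^*-\tilde j)$. Then $j$ satisfies the conditions of Lemma 4. Truncation commutes with $\partial_x$, so $j-j^*$ and its $x$-derivative are $O(\varrho'^{-m})$. Hence $V_m-V=O(\varrho'^{-2m})$.

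Finally, multiply the denominator of (A.6) by $\exp(i\theta_c\,\mathrm{Im}\,t)$, where $\theta_c$ is the midrange of $\theta$. The product has positive real part when $|\mathrm{Im}\,t|<\pi/(\max\theta-\min\theta)$, so $\bar g$ is analytic in that strip. The minor semi-axis of $\mathcal E_\varrho$ is $\tau(\varrho-\varrho^{-1})/4$, which gives the bound on $\varrho$. ∎

### A.6. Proof of Theorem 5

Choose $\alpha_1,\alpha_2,\ldots\in C_c^\infty(0,1)$, dense in that space for the first Sobolev norm. For $\ell\ge2$, let $\mathcal M_\ell$ be the class of models satisfying (C4) with $A=\ell$ in which $\tau$, $f$ and $P(\tau|\cdot)$ are at least $1/\ell$.

Take $m=\ell$, $p=2\ell+1$ and $h=n^{-1/(2\ell+3)}$, so that (B2) holds. Let $Z$ collect the $Z_k(\alpha_j)$ with $k<\ell$ and $j\le\ell$, and put $W=(\hat\mu_0,Z)$. By Theorem 1, $\sqrt n\{W-(\mu,0)\}$ is asymptotically linear and normal, uniformly on $\mathcal M_\ell$, with bounded covariance matrix $\Omega$.

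Split the sample into $\lfloor\sqrt n/2\rfloor$ pairs of disjoint subsamples of size $n'=\lfloor\sqrt n\rfloor$. For each pair, compute the two versions $W',W''$ of $W$, with the bandwidth appropriate to $n'$. For a fixed vector $c$, the average of $\cos\{\sqrt{n'}c^\top(W'-W'')\}$ converges in probability to $\exp(-c^\top\Omega c)$, uniformly on $\mathcal M_\ell$. Polarization gives a uniformly consistent estimator $\hat\Omega$, which we may take to be positive semidefinite. Set

$$\tilde\mu_\ell=\hat\mu_0-\hat\Omega_{0Z}(\hat\Omega_{ZZ}+\ell^{-1}I)^{-1}Z.$$

Then $\sqrt n(\tilde\mu_\ell-\mu)=\mathbb M_n(H^{(\ell)})+o_p(1)$ uniformly on $\mathcal M_\ell$. Here $H^{(\ell)}\in H_0+\mathcal N_\ell$ minimizes, over the available combinations, the variance plus $\ell^{-1}$ times the squared length of the coefficient vector.

Comparison with any fixed finite combination shows that $\|H^{(\ell)}\|^2\to V_\infty$. Hence $H^{(\ell)}$ converges to the element $H^{(\infty)}$ of least norm in $H_0+\mathcal N_\infty$.

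Choose an increasing sequence $n_\ell$ such that, for $n\ge n_\ell$, all bandwidths are below $1/\ell$ and the remainder exceeds $1/\ell$ in absolute value with probability at most $1/\ell$ throughout $\mathcal M_\ell$. Use $\tilde\mu_\ell$ when $n_\ell\le n<n_{\ell+1}$. Each model of the theorem lies in $\mathcal M_\ell$ for all large $\ell$, so the normalized error is $\mathbb M_n(H^{(\infty)})+o_p(1)$.

An analytic $\psi$ is either constant or has no flat point. When $C$ is independent of $X$, Theorem 4 therefore gives $H^{(\infty)}=H^*$. ∎

### A.7. Proof of Theorem 6

Put $\zeta_m=\sum_{k\le m}k^{-2}$ and $\Theta=\int\Phi^2\psi_0'^2/f>0$. We show that $V_m/\beta^2\to\Theta/\zeta_m$ and $V/\beta^2\to\Theta/\zeta_\infty$.

With $s=\theta(x)t$, we have $q\,dt=fe^{-s}ds$ on $[0,\theta\tau_\beta]$. The Laguerre polynomials $L_k$ are orthonormal for $e^{-s}ds$ on $[0,\infty)$ and satisfy

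$$\Big\{se^{-s}\sum_{j=0}^{k-1}L_j(s)\Big\}'=ke^{-s}L_k(s).$$

Integration by parts gives the expansion $\log s+\gamma_E=-\sum_{k\ge1}L_k(s)/k$, where $\gamma_E$ is Euler's constant.

*Step 1. The upper bound.* Let

$$\chi(s)=\zeta_m^{-1}e^{-s}\sum_{k=1}^mk^{-2}\sum_{j=0}^{k-1}L_j(s).$$

Then $\int_0^\infty\chi=1$ and $(s\chi)'=\zeta_m^{-1}e^{-s}\sum_{k=1}^mL_k/k$. For large $\beta$, apply Lemma 4 with

$$rj=\Phi\,\theta\chi(\theta t)\Big/\int_0^{\theta\tau_\beta}\chi(s)\,ds.$$

Uniformly in $x$, the denominator tends to one and its $x$-derivative is $o(\beta)$. Hence, in norm,

$$q^{-1}\partial_x(rj)=\frac{\beta\Phi\psi_0'}{f\zeta_m}\sum_{k=1}^m\frac{L_k(s)}k+o(\beta).$$

Thus $\limsup V_m/\beta^2\le\Theta/\zeta_m$. Since $V\le V_m$ for every $m$, also $\limsup V/\beta^2\le\Theta/\zeta_\infty$.

*Step 2. The lower bound.* Choose $\gamma\in C_c^\infty(\mathbb R)$ with $\gamma'(\psi_0(x))=-\Phi\psi_0'/f$ on $[0,1]$. Then $\int\phi\,\gamma(\psi_0)=\int f\gamma'(\psi_0)^2=\Theta$.

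Apply (A.3) with $\alpha=\gamma(\psi_0)$ and $b(t)=\gamma(-\beta^{-1}\log t)$, noting that $-\beta^{-1}\log t=\psi_0-\beta^{-1}\log s$. For $H=H_a$ or $H^*$, Taylor's formula gives

$$\beta\Theta=\langle H,\gamma'(\psi_0)(\log s+\gamma_E)\rangle+O(1)+O(\|H\|/\beta),$$

where (A.3) is used again to insert $\gamma_E$. The error terms are uniform in $a$.

For each $x$, $H_a$ is a polynomial in $s$ of degree at most $m$. We may therefore replace $\log s+\gamma_E$ by its projection onto such polynomials in $L^2([0,\theta\tau_\beta],e^{-s}ds)$. The squared norm of this projection tends to $\zeta_m$ uniformly in $x$. By the Cauchy–Schwarz inequality,

$$\beta\Theta\le\|H_a\|\{(\Theta\zeta_m)^{1/2}+o(1)\}+O(1).$$

So $\liminf V_m/\beta^2\ge\Theta/\zeta_m$. The same argument without projection gives $\liminf V/\beta^2\ge\Theta/\zeta_\infty$. Since $\zeta_\infty=\pi^2/6$, (9) follows. ∎
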